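# A Gaussian comparison principle for quantum tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

The errors of tomographic estimators are usually predicted by replacing the data with a Gaussian model. We show that, for mean square errors, this approximation can be replaced by exact inequalities. Consider any measurement, any compact convex set of states, and a Poisson number of samples. A uniform upper or lower bound on the Fisher information is then equivalent to a comparison with a Gaussian model that holds for every prior, every function of the state and every sample size. There is no condition on the dimension, and the set may contain rank deficient states.

For the covariant measurement and states with eigenvalues at most $\kappa\le1/4$, tomography is in this sense equivalent to observing the state in GUE noise, up to a factor $1+O(\kappa)$ in the sample size. As $\kappa\to0$, the equivalence extends asymptotically to all bounded losses with $\exp(o(\kappa^{-1/2}))$ possible decisions.

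As an application, we construct a fast estimator for the covariant measurement whose Frobenius risk is at most $(1+o(1))R^*+o(d/N)$, uniformly over all states, as the dimension $d$ and the ratio $N/d$ of sample size to dimension tend to infinity. Here $R^*$ is the optimal risk for the same measurement when the spectrum is known.

## 1 Introduction

The error rates of quantum tomography with generic measurements are now well understood up to constant factors [2–5]. Choosing between estimators requires the constants, and these are commonly obtained from a Gaussian approximation combined with random matrix theory [6–8].

Acharya, Kypraios and Guţă [1] used this approach to compare maximum likelihood (ML) with least squares (LS) and its generalised (GLS) and projected (PLS) versions. They stressed that the asymptotic normality of ML fails on the boundary of the state space and sets in late near it, and they asked what theory should take its place. Their study also leaves open whether there is a best estimator. For the covariant measurement on states of low rank $r$, they found that PLS has Frobenius risk about $6rd/N$, three times the lower bound of [9].

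In this paper we answer both questions for mean square errors, the second one asymptotically and for the covariant measurement. The main idea is to compare experiments rather than the distributions of estimators. Because Born's rule is linear, the value of one more outcome for any Bayesian estimation problem is exactly a Fisher information, evaluated at the current posterior mean.

In section 3 we deduce the comparison principle (Theorem 3.1). Suppose the Fisher information lies between two quadratic forms $Q_-$ and $Q_+$ on a compact convex set of states. Then every Bayes mean square error with Poisson($N$) samples lies between those of the Gaussian models with precisions $NQ_+$ and $NQ_-$. The converse also holds. The measurement is arbitrary, so Pauli bases and incomplete measurements are included.

Section 4 treats the covariant measurement, for which the Gaussian model is the state plus a matrix from the Gaussian unitary ensemble (GUE). The two sample sizes agree within $1+O(\kappa)$ on states of norm at most $\kappa\le1/4$, and within a constant factor on states of norm bounded away from one (Theorem 4.1). On these sets, random stabiliser measurements can therefore replace the covariant one in every mean square problem, at the same cost in samples. For small $\kappa$, Theorem 4.3 treats arbitrary bounded losses with a limited number of decisions.

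Section 5 introduces an isotonic version of GLS, which costs about as much to compute as PLS. For the covariant measurement and $N\gg d\gg1$, its Frobenius risk at every state matches that of the best estimator which knows the spectrum, up to a factor $1+o(1)$ and an additive $o(d/N)$ (Theorem 5.1). To this accuracy it is at least as good as ML and every other unitarily equivariant estimator. On the rank $r$ states studied in [1], with $N\gg r^2d$, its risk is asymptotic to $2r(d-r)/N$. Sections 6 and 7 contain the proof.

*Earlier work.* The order between experiments used here is the "less noisy" order of Körner and Marton [10], in its $\chi^2$ form [11]. Wang [12] proved an asymptotic Le Cam equivalence between tomography and Gaussian trace regression, which is a stronger notion but requires growth conditions on the sample size. Asymptotic Gaussian universality of the mutual information is known for particular classes of priors [13–15], and interpolation between Poisson and Gaussian models appears in [16]. Theorem 3.1 differs in having no error term and no restriction on the prior or on the quantity estimated.

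Competing with an oracle which knows the spectrum is the analogue of competitive distribution estimation [17]. The optimal shrinkage formulas for Gaussian noise come from [18–20]. Their optimality is assumed in [21] for linear rank and conjectured there for sublinear rank; see also [15, 22]. We need a version that is uniform over all spectra, and prove it for complex matrices. Re-estimating eigenvalues on held-out data, with an isotonic correction, comes from covariance estimation [23, 24].

## 2 Quantum tomography

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Eigenvalues are listed in decreasing order. Unless stated otherwise, $c$ is a positive absolute constant which may change between lines, and $\lesssim$ hides such a constant.

A measurement is given by positive $d\times d$ matrices $M_x$ with $\int M_x\,d\mu(x)=\mathbf 1$. Put $p_H(x)=\mathrm{Tr}(HM_x)$, so that the outcome has density $p_\rho$. The Fisher information is the quadratic form
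$$I_\rho(H)=\int \frac{p_H^2}{p_\rho}\,d\mu ,$$
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

A *model* is a compact convex set $\Theta$ of states, and $T$ is the real span of $\Theta-\Theta$. We compare two experiments.

- In $\mathcal M_N$ we observe independent outcomes, whose number is Poisson with mean $N$.
- In $\mathcal G(Q)$ we observe $Q^{1/2}(\rho-\rho_0)+\Xi$. Here $Q$ is a positive semidefinite form on $T$, $\rho_0\in\Theta$ is fixed, and $\Xi$ is a standard Gaussian vector in $(T,\|\cdot\|_2)$.

For $Q=s\|\cdot\|_2^2$ we write $\mathcal G_s$. This amounts to observing $\rho$ plus a GUE matrix with entries of variance $1/s$.

The *covariant measurement* returns a unit vector $\psi$ with density $d\,\psi^*\rho\psi$ relative to the uniform measure. We multiply $\psi$ by an independent uniform phase, and by an independent radius whose square is Gamma$(d+1)$. This changes no information, and gives a vector $g\in\mathbb C^d$ with density
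$$p_\rho(g)=g^*\rho g$$
relative to the standard complex Gaussian measure $\gamma$. The matrix $gg^*-\mathbf 1$ is an unbiased estimator of $\rho$, and $|v^*g|^2$ is subexponential uniformly over unit vectors $v$.

We use Gaussian concentration and Bernstein's inequality freely. We also use that the norm of a selfadjoint $n\times n$ matrix is at most twice the largest modulus of its quadratic form on a net of $9^{2n}$ unit vectors [25].

### 2.1 Error functions

Given a prior on $\Theta$ and a square integrable function $f$ with values in a Euclidean space, let
$$\mathrm{mmse}(\mathcal E)=\mathbb E\,\big|f(\rho)-\mathbb E[f(\rho)\mid \text{data of }\mathcal E]\big|^2 .$$
We write $\mathcal E\succeq\mathcal E'$ if $\mathrm{mmse}(\mathcal E)\le\mathrm{mmse}(\mathcal E')$ for all priors and all $f$. By the minimax theorem, this also orders the minimax mean square errors of any continuous $f$ on any closed subset of $\Theta$, convex or not.

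Taking $f(\rho)=\rho$ gives the Frobenius risk. Other examples are the entropy, an entanglement measure, or the indicator of a hypothesis.

For $f(\rho)=\sqrt\rho$, the Bures distance satisfies $D_B^2\le\|\sqrt\rho-\sqrt\sigma\|_2^2\le2D_B^2$. Using a posterior sample as estimator, we see that the Bayes risk for $D_B^2$ lies between $\mathrm{mmse}/2$ and $2\,\mathrm{mmse}$. Hence $\succeq$ orders Bures risks up to a factor 4.

## 3 Fisher information and Gaussian comparison

**Theorem 3.1.** *For any measurement, model $\Theta$ and positive semidefinite form $Q$ on $T$:*

*(a) $\mathcal M_N\succeq\mathcal G(NQ)$ for all $N>0$ if and only if $I_\rho\ge Q$ on $T$ for all $\rho\in\Theta$.*

*(b) $\mathcal M_N\preceq\mathcal G(NQ)$ for all $N>0$ if and only if $I_\rho\le Q$ on $T$ for all $\rho\in\Theta$.*

*Proof.* By summing over coordinates and approximating in $L^2$, we may take $f$ real and bounded. Suppose we observe $n$ outcomes together with the process $Y_u=uQ^{1/2}(\rho-\rho_0)+B_u$, $u\le s$, where $B$ is a Brownian motion in $T$. The endpoint $Y_s$ is sufficient for the process and is equivalent to $\mathcal G(sQ)$.

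Let $\langle\cdot\rangle$ be the posterior expectation and $e_n(s)$ the minimal mean square error, and put
$$\bar\rho=\langle\rho\rangle\in\Theta,\qquad H=\langle f\rho\rangle-\langle f\rangle\langle\rho\rangle\in T .$$
The filtering equation [26] states that $d\langle f\rangle=\mathrm{Tr}\big((Q^{1/2}H)\,d\tilde B_s\big)$ for a Brownian motion $\tilde B$. Hence
$$e_n'(s)=-\mathbb E\,Q(H). \tag{1}$$
This derivative is continuous in $s$ and bounded uniformly in $n$.

By linearity of $\rho\mapsto p_\rho$, a further outcome $x$ has conditional density $p_{\bar\rho}$. By Bayes' rule it changes $\langle f\rangle$ by
$$\frac{\langle fp_\rho(x)\rangle}{p_{\bar\rho}(x)}-\langle f\rangle=\frac{p_H(x)}{p_{\bar\rho}(x)} .$$
Since $p_H$ vanishes wherever $p_{\bar\rho}$ does,
$$e_{n+1}(s)-e_n(s)=-\mathbb E\,I_{\bar\rho}(H). \tag{2}$$

Now take $n$ Poisson with mean $u$, and $s=N-u$. Differentiating the Poisson series in $u$ term by term and using (1) and (2), we obtain
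$$\mathrm{mmse}(\mathcal M_N)-\mathrm{mmse}(\mathcal G(NQ))=\int_0^N\mathbb E\big[Q(H)-I_{\bar\rho}(H)\big]\,du. \tag{3}$$
This proves both "if" statements.

Conversely, let $\rho$ lie in the relative interior of $\Theta$, and let $H\in T$ be small. Take the uniform prior on $\rho\pm H$, with $f=\pm1$. At $N=0$ the two errors agree, and their derivatives are $-I_\rho(H)$ and $-Q(H)$. This gives the required inequality at $\rho$.

For a general $\rho\in\Theta$ and an interior point $\sigma$, we have $I_{(1-u)\rho+u\sigma}(H)\to I_\rho(H)$ as $u\downarrow0$. This follows from Fatou's lemma and the upper bound $I_\rho(H)/(1-u)$, and extends the inequality to $\Theta$. ∎

*Fixed sample size.* Some randomisation of the sample size is needed in (a), because $N$ outcomes only see the moments of the prior up to order $N$. Its effect is small. The error $e_N$ with exactly $N$ outcomes is nonincreasing in $N$, so Poisson tail bounds give, for $0<\epsilon<1$,
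$$\mathrm{mmse}(\mathcal M_{(1+\epsilon)N})-\mathrm{Var}(f)\,e^{-\epsilon^2N/4}\le e_N\le \mathrm{mmse}(\mathcal M_{(1-\epsilon)N})+\mathrm{Var}(f)\,e^{-\epsilon^2N/4}. \tag{4}$$

*Least squares.* Suppose an unbiased estimator based on one outcome has covariance at most $V>0$ throughout $\Theta$. The Cauchy–Schwarz inequality gives $I_\rho\ge V^{-1}$, so $\mathcal M_N\succeq\mathcal G(NV^{-1})$. Bayes errors computed from this central limit approximation are therefore conservative at every sample size.

*Generalised least squares.* Suppose $|p_\rho-p_\sigma|\le\epsilon p_\sigma$ on $\Theta$, for some state $\sigma$ and some $\epsilon<1$. Then
$$\mathcal G\Big(\frac{NI_\sigma}{1+\epsilon}\Big)\preceq\mathcal M_N\preceq\mathcal G\Big(\frac{NI_\sigma}{1-\epsilon}\Big).$$
This is a substitute for local asymptotic normality in which the neighbourhood does not shrink with $N$ and the constants do not depend on $d$. If there are finitely many outcomes, each of positive probability under $\sigma$, as assumed in [1], it applies to all states near $\sigma$, whatever the rank of $\sigma$.

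## 4 The covariant measurement

### 4.1 Mean square errors

Let $\Theta_\kappa$ be the set of states with $\|\rho\|\le\kappa$.

**Theorem 4.1.** *The following hold on $\Theta_\kappa$ for all $d$ and $N$.*

*(a) For the covariant measurement and for every 3-design measurement, $\mathcal M_N\succeq\mathcal G_{N/(1+2\kappa)}$.*

*(b) For the covariant measurement, $\mathcal M_N\preceq\mathcal G_{(1+c\kappa)N}$ if $\kappa\le1/4$, and $\mathcal M_N\preceq\mathcal G_{cN\log(e/(1-\kappa))}$ if $\kappa<1$.*

Qubit stabiliser states form a 3-design [27]. Thus, for $\kappa\le1/4$, stabiliser measurements on $(1+O(\kappa))N$ copies are at least as good as the covariant measurement on $N$ copies, however nonlinear $f$ may be.

The proof uses the envelope
$$\Delta_\beta(u)=\min(\beta u,1)\,(1+\beta u)^{-1/(4\beta)},\qquad 0<\beta\le1 .$$
The last factor increases with $\beta$. Therefore
$$\int_0^\infty\Delta_\beta(u)\frac{du}u\lesssim1,\qquad \Delta_\beta(u)\le\frac{\beta u}{(1+u/12)^3}\quad\text{if }\beta\le\tfrac1{12}. \tag{5}$$

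**Lemma 4.2.** *Let $\sigma\in\Theta_\beta$, let $H$ be traceless and selfadjoint with $\|H\|_2=1$, and put $\Gamma(u)=\mathbb E_\gamma[p_H^2e^{-up_\sigma}]$. Then both $\Gamma(u)$ and $\det(\mathbf 1+u\sigma)^{-1}$ are at most $e^{-u}+c\Delta_\beta(u)$.*

*Proof.* Let $R=(\mathbf 1+u\sigma)^{-1}$, let $u_j$ be the eigenvalues of $u\sigma$, and put $v_j=u_j/(1+u_j)$. Gaussian integration and the identity $\mathrm{Tr}\,HR=-\mathrm{Tr}\,H(\mathbf 1-R)$ give
$$\Gamma(u)=\det R\,\big[\mathrm{Tr}(HRHR)+(\mathrm{Tr}\,HR)^2\big]\le\prod_j\frac{1+v_j^2}{1+u_j}. \tag{6}$$
The product also bounds $\det R$. It is at most $e^{-u+2\beta u^2}$. For $\beta u\le1/4$ this exceeds $e^{-u}$ by at most $2\beta u^2e^{-u/2}\lesssim\Delta_\beta(u)$.

Since $2v^2\le-\log(1-v)$, each factor in (6) is at most $(1+u_j)^{-1/2}$. By concavity of the logarithm, the product is at most $(1+\beta u)^{-1/(2\beta)}$. This settles the case $\beta u\ge1/4$. ∎

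*Proof of Theorem 4.1.* Let $H$ be traceless with $\|H\|_2=1$, and write $h=\psi^*H\psi$. Averaging over the design and applying Cauchy–Schwarz,
$$I_\rho(H)\ge\frac{d\,(\mathbb E h^2)^2}{\mathbb E[h^2\,\psi^*\rho\psi]}=\frac{d+2}{d+1}\cdot\frac1{1+2\,\mathrm{Tr}(H^2\rho)}\ge\frac1{1+2\kappa}.$$

For the covariant measurement, $I_\rho(H)=\int_0^\infty\Gamma(u)\,du$ with $\sigma=\rho$. If $\kappa\le1/12$, this is at most $1+c\kappa$ by Lemma 4.2 and (5). If $\|\rho\|\le1/4$, it is at most $\int(1+u/4)^{-2}du=4$, which covers $1/12\le\kappa\le1/4$. If $1/4<\|\rho\|\le\kappa$, we separate the first factor in (6) and obtain
$$I_\rho(H)\le\int_0^\infty\frac{2\,du}{(1+u/4)\sqrt{1+(1-\kappa)u}}\lesssim\log\frac e{1-\kappa}.$$
Theorem 3.1 now gives all the statements. ∎

### 4.2 General loss functions

Let $\mathcal A$ be a finite set of decisions, with rewards $\varphi_a:\Theta_\kappa\to[0,1]$. For a given prior, let $U(\mathcal E)$ be the largest expected reward of a decision rule based on $\mathcal E$.

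**Theorem 4.3.** *There is an absolute constant $c$ such that, for the covariant measurement, any prior on $\Theta_\kappa$, and any $q\ge2$ with $\epsilon:=cq\sqrt\kappa\le1/2$,*
$$|\mathcal A|^{-1/q}\,U(\mathcal G_{(1-\epsilon)N})\le U(\mathcal M_N)\le|\mathcal A|^{1/q}\,U(\mathcal G_{(1+\epsilon)N}).$$

If $\kappa\to0$ and $\log|\mathcal A|=o(\kappa^{-1/2})$, we can choose $q$ so that $\epsilon\to0$ and $|\mathcal A|^{1/q}\to1$. In particular, optimal error probabilities for testing arbitrary composite hypotheses in $\Theta_\kappa$ transfer between the two experiments.

*Proof.* By a limiting argument, assume the rewards are bounded away from zero. In the interpolation of section 3, put
$$v_a=\langle\varphi_a\rangle,\qquad \Phi=\Big(\sum_av_a^q\Big)^{1/q},\qquad \omega_a=\frac{v_a^q}{\Phi^q},\qquad m_a=\frac{\langle\varphi_a\rho\rangle}{v_a}\in\Theta_\kappa .$$
Since $U=\mathbb E\max_av_a$, we have $U\le\mathbb E\Phi\le|\mathcal A|^{1/q}U$. The filtering equation gives $dv_a=v_a\mathrm{Tr}((m_a-\bar\rho)\,d\tilde B)$. By Itô's formula,
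$$\partial_s\mathbb E\Phi=\mathbb E[\Phi D],\qquad D=\frac{q-1}4\sum_{a,b}\omega_a\omega_b\|m_a-m_b\|_2^2 .$$
As in (3), it suffices to show that one more outcome increases $\Phi$, in conditional expectation, by an amount between $(1-\epsilon)\Phi D$ and $(1+\epsilon)\Phi D$.

Let $\bar p=\sum_a\omega_ap_{m_a}$, $p_a=(1-t)\bar p+tp_{m_a}$, and $F(t)=(\sum_a\omega_ap_a^q)^{1/q}$. By Bayes' rule, the new conditional expectation is $\Phi\,\mathbb E_\gamma F(1)$. We have $\mathbb E_\gamma F(0)=1$, $F'(0)=0$, and
$$F''(t)=\frac{q-1}2\sum_{a,b}\omega_a\omega_b\,p_{m_a-m_b}^2\,Z_{ab},\qquad Z_{ab}=F^{1-2q}\,\bar p^{\,2}\,(p_ap_b)^{q-2}.$$
For traceless $H$ we have $\mathbb E_\gamma p_H^2=\|H\|_2^2$ and $\mathbb E_\gamma p_H^4\le9\|H\|_2^4$. By Taylor's formula and Cauchy–Schwarz, it remains to prove $\|Z_{ab}-1\|_{L^2(\gamma)}\lesssim q\sqrt\kappa$.

Let $j=\lfloor\kappa^{-1/2}\rfloor$, so that $j\ge16q$ if $c$ is large. For $\sigma\in\Theta_\kappa$, Wick's formula and the bound $\mathbb E_\gamma e^{-up_\sigma}\le(1+\kappa u)^{-1/\kappa}$ give, respectively,
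$$\mathbb E_\gamma p_\sigma^j\le\prod_{i<j}(1+i\kappa)\lesssim1,\qquad \mathbb E_\gamma p_\sigma^{-j}\le\prod_{i\le j}(1-i\kappa)^{-1}\lesssim1 .$$
These bounds apply to $\bar p$ and to each $p_a$. They also apply to $F$, since $\bar p^{\,j}\le F^j\le\sum_a\omega_ap_a^j$.

The moduli of the exponents in $Z_{ab}$ add up to less than $4q$. Hölder's inequality therefore gives $\mathbb E_\gamma\exp\big(\frac j{4q}|\log Z_{ab}|\big)\lesssim1$, which implies $\|Z_{ab}-1\|_{L^2}\lesssim q/j$. ∎

## 5 The isotonic generalised least squares estimator

From now on we observe exactly $N$ outcomes of the covariant measurement, and limits are taken as $d\to\infty$ and $N/d\to\infty$.

Let $R^*(\rho)$ be the Bayes Frobenius risk for the prior $U\rho U^*$, with $U$ Haar distributed. An estimator is *equivariant* if rotating the outcomes rotates the estimate in the same way, as is the case for LS, PLS and ML. The risk of such an estimator is constant on the orbit of $\rho$, and hence is at least $R^*(\rho)$. The posterior mean is equivariant and attains this value, but it depends on the spectrum of $\rho$.

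Set
$$L=\log(N/d),\qquad \ell=\log\min(d,N/d),\qquad\kappa=1/\ell,\qquad\tau=L^3\sqrt{d/N}.$$
Split the data into batches of sizes $N_0,N_1,N_2$, where $N_0=N_2=\lceil N/\ell\rceil$. The estimator $\hat\rho_{\rm IGLS}$ is computed in four steps.

*1. Pilot.* Let $\hat\rho_0$ be the average of $gg^*-\mathbf 1$ over the first batch. Choose $\vartheta\in[\kappa,2\kappa]$ as far as possible from its spectrum, and let $\hat\lambda_1,\dots,\hat\lambda_k$ be its eigenvalues above $\vartheta$. In its eigenbasis, with $n=d-k$, write
$$g=(x,z)\in\mathbb C^k\oplus\mathbb C^n,\qquad\rho=\begin{pmatrix}A&B\\B^*&C\end{pmatrix}.$$
Define a weight $w$ by
$$\frac1{w(x)}=\sum_{i\le k}\hat\lambda_i|x_i|^2+\Big(1-\sum_{i\le k}\hat\lambda_i\Big)_++\tau .$$

*2. Weighted least squares.* Let $\hat A$, the $i$-th row of $\hat B$, and $\hat C$ be the averages over the second batch of
$$xx^*-\mathbf 1,\qquad\frac{w\,x_iz^*}{\mathbb E_\gamma[w|x_i|^2]},\qquad\frac{w\,(zz^*-\mathbf 1)}{\mathbb E_\gamma w}.$$
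Since $x$ and $z$ are independent under $\gamma$, these are unbiased given the pilot.

*3. Isotonic regression.* Let $u_1,\dots,u_n$ be the ordered eigenvectors of $\hat C$. Compute a second estimate $\hat C'$ of $C$ in the same way from the third batch. Let $(\hat c_i)$ be the Euclidean projection of $(u_i^*\hat C'u_i)$ onto the cone of nonincreasing sequences, and put $\tilde C=\sum_i\hat c_iu_iu_i^*$.

*4. Projection.* Project the selfadjoint matrix with blocks $\hat A,\hat B,\tilde C$ onto the states, in Frobenius norm.

This takes $O(Nd^2+d^3)$ operations, plus the $k+1$ normalising constants. These are one-dimensional integrals of the type appearing in Appendix A.1.

**Theorem 5.1.** *For the covariant measurement there are numbers $\epsilon_{d,N}$, tending to zero as $d\to\infty$ and $N/d\to\infty$, such that for every state $\rho$*
$$\mathbb E\|\hat\rho_{\rm IGLS}-\rho\|_2^2\le(1+\epsilon_{d,N})\,R^*(\rho)+\epsilon_{d,N}\,\frac dN .$$

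An additive term is unavoidable, since $R^*(\mathbf 1/d)=0$. The following corollary shows that it is already negligible for pure states.

**Corollary 5.2.** *Let $\rho_r$ have $r$ equal nonzero eigenvalues, where $1\le r<d$. If $d\to\infty$ and $N/(r^2d)\to\infty$, then both the risk of $\hat\rho_{\rm IGLS}$ and $R^*(\rho_r)$ equal $(1+o(1))\,2r(d-r)/N$.*

## 6 Eigenvalue shrinkage in the Gaussian model

Let $W$ be an $n\times n$ GUE matrix with entries of variance $1/n$. For a selfadjoint $S$ with eigenvalues $s_i$, let $m=m(S)$ be the Bayes Frobenius risk for estimating $USU^*$ from $USU^*+W$. Define
$$K=K(S)=\min_{a\in\mathbb R}\sum_i\min\{(s_i-a)^2,1\}.$$

A sequence of random selfadjoint matrices $E$ is *negligible* if $\|E\|\to0$ in $L^p$ with $p=\lceil\log n\rceil$. Sums of negligible sequences are negligible. By Markov's inequality, $n\,\mathbb E[\|E\|^2;\|E\|>\zeta]\to0$ for each fixed $\zeta>0$.

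**Proposition 6.1.** *Let $S=S_n$ be any sequence for which $K/n$ converges, and let $\epsilon>0$. There are nondecreasing functions $f=f_n$ with the following property. For every negligible $E$, possibly dependent on $W$, and all large $n$,*
$$\mathbb E\|f(S+W+E)-S\|_2^2\le m+\epsilon(m+1).$$
*Moreover, the expected number of distinct eigenvalues of $f(S+W+E)$ is $O(m+1)$.*

The proof occupies the rest of this section.

### 6.1 Preliminary bounds

*A lower bound on $m$.* Take $S$ diagonal. By equivariance, the mean of the Bayes estimator at $S$ is diagonal, with entries $b_i$. For $s_i\ne s_j$ put $\beta_{ij}=(b_i-b_j)/(s_i-s_j)$. An infinitesimal rotation in the $(i,j)$ plane moves the mean $\beta_{ij}$ times as fast as it moves $S$. By the Cramér–Rao inequality, each of the two corresponding real coordinates has variance at least $\beta_{ij}^2/n$.

The squared bias is at least $\frac1{2n}\sum_{i,j}(1-\beta_{ij})^2(s_i-s_j)^2$. Adding the variances and minimising over each $\beta_{ij}$ gives
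$$m\ge\frac1n\sum_{i,j}\frac{(s_i-s_j)^2}{2+(s_i-s_j)^2}\ge\frac K3. \tag{7}$$

*Cauchy transforms.* Fix $0<\eta<1$. Let $G_Y(z)=n^{-1}\mathrm{Tr}(z-Y)^{-1}$ for $Y=S+W$. Let $G$ be the Cauchy transform of the free convolution of the spectrum of $S$ with the semicircle law. It satisfies $G=n^{-1}\sum_i(\omega-s_i)^{-1}$, where $\omega=z-G$ [28].

For $\mathrm{Im}\,z=\eta$ one has $|\mathbb EG_Y(z)-G(z)|\lesssim1/(n\eta^5)$ for every $S$ [29, Theorem 2.8]. It follows that for each fixed $\zeta>0$,
$$\sup_x|G_Y(x+i\eta)-G(x+i\eta)|\le\zeta \tag{8}$$
outside an event of probability exponentially small in $n$, uniformly in $S$. Indeed, when $\|W\|\le3$, both transforms have modulus at most $\zeta/2$ at distance more than $3+2/\zeta$ from the spectrum of $S$. Both are $\eta^{-2}$-Lipschitz, so it suffices to apply Gaussian concentration at $O(n)$ remaining points.

Put $y=-\mathrm{Im}\,G$ and $\chi=n^{-1}\sum_i(\omega-s_i)^{-2}$. Taking imaginary parts in the equation for $G$ gives $n^{-1}\sum_i|\omega-s_i|^{-2}=y/(\eta+y)$. Hence $|G|\le1$ and $|\chi|<1$. By Jensen's inequality,
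$$\mathrm{Re}(1-\chi)\ge\frac\eta{\eta+y}+2y^2\ge\frac{\eta^{2/3}}2 .$$
Since $G'=-\chi/(1-\chi)$, the function $f_S(x)=x-2\,\mathrm{Re}\,G(x+i\eta)$ satisfies
$$0\le f_S'=\mathrm{Re}\,\frac{1+\chi}{1-\chi}\le4\eta^{-2/3},\qquad|f_S(x)-x|\le2. \tag{9}$$
This is a regularised form of the shrinkage rule of [19].

### 6.2 A bound on the excess risk

Now let $S$ be Haar rotated, and put $\xi(Y)=\mathbb E[S\mid Y]$. By equivariance, $\xi(Y)$ is diagonal in the eigenbasis of $Y$. Let $y_i$ be the eigenvalues of $Y$, and $\xi_i$ the corresponding entries of $\xi$.

The Jacobian of $\xi$ is $n$ times the posterior covariance. In the real basis of matrix units adapted to $Y$, its diagonal entries are $\xi_{ii}=\partial\xi_i/\partial y_i$ and $\xi_{ij}=(\xi_i-\xi_j)/(y_i-y_j)$. Consequently
$$\xi_{ij}\ge0,\qquad\frac1n\,\mathbb E\sum_{i,j}\xi_{ij}=m. \tag{10}$$

Let $f$ be Lipschitz and piecewise smooth. Write $f_{ij}$ for its divided difference at $y_i,y_j$, with $f_{ii}=f'(y_i)$. Put $v=f(Y)-\xi(Y)$, so that the risk of $f(Y)$ is $m+\mathbb E\|v\|_2^2$.

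Since $Y-\xi=\mathbb E[W\mid Y]$, Gaussian integration by parts gives
$$\mathbb E\sum_i(y_i-\xi_i)v_i=\frac1n\,\mathbb E\sum_{i,j}(f_{ij}-\xi_{ij}).$$
With $h_{ij}=\eta^2/((y_i-y_j)^2+\eta^2)$, symmetrising in $i$ and $j$ gives
$$\sum_i2\,\mathrm{Re}\,G_Y(y_i+i\eta)\,v_i=\frac1n\sum_{i,j}(f_{ij}-\xi_{ij})(1-h_{ij}).$$
We subtract the two identities and discard the terms $-\xi_{ij}h_{ij}\le0$. This yields
$$\mathbb E\|v\|_2^2\le\frac1n\,\mathbb E\sum_{i,j}f_{ij}h_{ij}+\mathbb E\sum_i\big(f(y_i)-y_i+2\,\mathrm{Re}\,G_Y(y_i+i\eta)\big)v_i. \tag{11}$$
We will also use that $n^{-1}\sum_jh_{ij}\le\eta\,|G_Y(y_i+i\eta)|$.

### 6.3 Proof of Proposition 6.1

*The case $\lim K/n>0$.* Take $f=f_S$. By (8) and (9), the first term in (11) is at most $(4\eta^{1/3}+o(1))n$. The second is $o(\sqrt n)(\mathbb E\|v\|_2^2)^{1/2}$. Hence $\mathbb E\|v\|_2^2\le5\eta^{1/3}n$ for large $n$.

Between eigenbases of $Y+E$ and $Y$, the matrix elements of $f(Y+E)-f(Y)$ are those of $E$ multiplied by divided differences of $f$. Thus
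$$\|f(Y+E)-f(Y)\|_2^2\le16\eta^{-4/3}\,n\|E\|^2, \tag{12}$$
which has expectation $o(n)$. By (7) we have $n=O(m)$, so a small enough $\eta$ gives both assertions.

*The case $K/n\to0$.* Translate $S$ so that $a=0$ is a minimiser in the definition of $K$, and let $\mathcal I=\{i:|s_i|\le1\}$. Then $|\mathcal I^c|\le K$. The point $a=0$ also minimises $\sum_{\mathcal I}(s_i-a)^2$, so $\sum_{\mathcal I}s_i=0$.

Write $S=S_1+S_2$, where $S_1$ carries the eigenvalues of modulus at most $1/2$. Then $\|S_1\|_1\le\sqrt{nK}=o(n)$ and $\mathrm{rank}\,S_2\le4K$. The Sudakov–Fernique inequality, with a standard complex Gaussian vector $g$, gives
$$\mathbb E\lambda_{\max}(S_1+W)\le\mathbb E\max_{|u|=1}\Big(u^*S_1u+\frac{2\,\mathrm{Re}\,g^*u}{\sqrt n}\Big)\le1+\frac1n\mathrm{Tr}(\mathbf 1-S_1)^{-1}=2+o(1).$$
The same bound holds for $-(S_1+W)$. By the resolvent identity, $|G_Y-G_W|\le\|S_1\|_1/(n\eta^2)+8K/(n\eta)=o(1)$ on the line $\mathrm{Im}\,z=\eta$.

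Let $G_0$ be the Cauchy transform of the semicircle law, and let $\Omega$ be the event
$$\|W\|\le3,\qquad\|S_1+W\|\le2+\eta/2,\qquad\sup_x|(G_Y-G_0)(x+i\eta)|\le\sqrt\eta .$$
The complement of $\Omega$ has exponentially small probability. On $\Omega$, at most $4K$ eigenvalues of $Y$ lie outside $[-2-\eta,2+\eta]$. The same is true of $Y+E$ if in addition $\|E\|\le\eta/2$.

On this interval, $f_0(x)=\mathrm{Re}\sqrt{(x+i\eta)^2-4}$ has modulus at most $\sqrt{7\eta}$. We take
$$f=\mathrm{sign}(f_0)\,(|f_0|-3\sqrt\eta)_+ ,$$
which is nondecreasing and vanishes on the interval. On $\Omega$, the first sum in (11), divided by $n$, is then at most $64\eta^{1/3}K$. The second is at most $5\sqrt\eta\sum_i|v_i|$.

To bound this last sum, let $\nu=\mathbb E[\|W\|\mid Y]$, so that $|y_i-\xi_i|\le\nu$. On $\Omega$, Weyl's inequality gives $|y_i-s_i|\le3$. Since $\mathrm{Tr}\,\xi=\mathrm{Tr}\,S$ and $\sum_{\mathcal I}s_i=0$, we get $|\sum_{\mathcal I}\xi_i|\le K(3+\nu)$. Therefore
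$$\sum_{i\in\mathcal I}|\xi_i|\le\Big|\sum_{i\in\mathcal I}\xi_i\Big|+\frac1{|\mathcal I|}\sum_{i,j\in\mathcal I}|\xi_i-\xi_j|\le K(3+\nu)+\frac{16}n\sum_{i,j}\xi_{ij}.$$
Also $\sum_{\mathcal I}|f(y_i)|\le24K$ on $\Omega$, and $|v_i|\le5+\nu$ always.

By (7) and (10), these bounds give $\mathbb E[\sum_i|v_i|;\Omega]\lesssim m$. The complement of $\Omega$ contributes $o(1)$ to (11). Hence
$$\mathbb E\|v\|_2^2\le c\,\eta^{1/3}m+o(1).$$

On $\Omega\cap\{\|E\|\le\eta/2\}$, the divided differences used for (12) vanish outside $4K$ rows and $4K$ columns. There, (12) holds with $8K$ in place of $n$, and $f(Y+E)$ has at most $4K+1$ distinct eigenvalues. By negligibility, the complementary event contributes $o(1)$ to both expectations. Choosing $\eta$ small completes the proof. ∎

## 7 Asymptotic theory of the estimator

Let $\lambda_i$ be the eigenvalues of $\rho$. Call $k$ *admissible* if it is the number of eigenvalues above some $\vartheta\in[\kappa,2\kappa]$ lying at distance at least $\kappa^2/6$ from the spectrum. Such a $k$ is at most $\ell$. For admissible $k$, put $n=d-k$ and
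$$\Lambda=\mathrm{Diag}(\lambda_{k+1},\dots,\lambda_d),\qquad t=\mathrm{Tr}\,\Lambda,\qquad p_*(x)=\sum_{i\le k}\lambda_i|x_i|^2+t+\tau,$$
$$a_0=\mathbb E_\gamma\frac1{p_*},\qquad a_i=\mathbb E_\gamma\frac{|x_i|^2}{p_*},\qquad S=\sqrt{\frac{Na_0}n}\,\Lambda .$$
We compare both risks in Theorem 5.1 with
$$V_k=\frac{2n}N\sum_{i\le k}\frac1{a_i}+\frac n{Na_0}\,m(S). \tag{13}$$

All estimates below are uniform in $\rho$ and $k$. To prove this it suffices to argue along arbitrary sequences, passing to a subsequence on which $K(S)/n$ converges.

The following two lemmas are proved in the appendix.

**Lemma 7.1.** *We have $a_i\ge1/3$ for $0\le i\le k$, and $a_0\lesssim L$. Moreover:*

*(a) $\min(\kappa,t+\tau)\,\mathbb E_\gamma p_*^{-2}=o(a_0)$.*

*(b) In the eigenbasis of $\rho$, $\mathbb E_\gamma[|g_i|^2|g_j|^2/p_\rho]\le(1+o(1))a_i$ for $i\le k<j$.*

*(c) Suppose $t\ge\tau/L^4$. Let $\sigma=\mathrm{Diag}(\lambda_1,\dots,\lambda_k)\oplus C'$, where $C'\ge0$ has trace $t$ and norm at most $2\kappa$. Then $I_\sigma(0\oplus H)\le(1+o(1))a_0\|H\|_2^2$ for traceless $H$.*

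**Lemma 7.2.** *Let $(x_j,z_j)$, $j\le N_1$, be independent outcomes, and let $0<w(x)\le\bar w$ and $b=\mathbb E_\rho w^2$. Suppose $n\to\infty$, $n\bar w^2=o(N_1b)$ and $\|C\|\,\mathbb E_\gamma w^2=o(b)$. Then on an extension of the probability space,*
$$\frac1{\sqrt{nN_1b}}\sum_j\big[w(x_j)(z_jz_j^*-\mathbf 1)-C\,\mathbb E_\gamma w\big]=W+E,$$
*where $W$ is GUE and $E$ is negligible.*

### 7.1 Lower bound

We show that for every admissible $k$,
$$R^*(\rho)\ge(1-o(1))V_k-o(d/N). \tag{14}$$
The posterior mean has risk $R^*(\rho)$ at $\rho$. We bound the contributions of two of its blocks, taken in the eigenbasis of $\rho$.

*Block B.* The projection of a selfadjoint matrix $X$ onto the states has squared Frobenius error at most $2\|X-\rho\|$. Taking for $X$ the average of $gg^*-\mathbf 1$ gives $R^*(\rho)\lesssim\sqrt{d/N}=o(\kappa^4)$. The expectation of the posterior mean is thus diagonal and within $o(\kappa^2)$ of $\rho$.

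For $i\le k<j$ we have $\lambda_i-\lambda_j\ge\kappa^2/3$. The ratios $\beta_{ij}$, defined as in section 6.1, are therefore $1+o(1)$. Each of the two real coordinates of the entry $(i,j)$ has Fisher information $\mathbb E_\gamma[|g_i|^2|g_j|^2/p_\rho]$ per outcome. The Cramér–Rao inequality and Lemma 7.1(b) now give the first term of (13), up to a factor $1-o(1)$.

*Block C.* If $t<\tau/L^4$, the second term of (13) is at most $\|\Lambda\|_2^2\le t^2=o(d/N)$.

Otherwise, consider the prior which fixes the upper block and replaces $\Lambda$ by a Haar rotation of itself. By equivariance, the error in block $C$ is at least the Bayes risk for this prior. Apply Theorem 3.1(b) to the convex model of Lemma 7.1(c), and use (4) with $\epsilon=N^{-1/4}$. For some $\theta\to1$, this Bayes risk is at least
$$\frac n{\theta^2Na_0}\,m(\theta S)-e^{-\sqrt N/4}.$$
Finally, $\theta(S+W)$ differs from $\theta S+W$ by a negligible matrix. Proposition 6.1 applied to $\theta S$ therefore gives $m(S)\le(1+o(1))\,m(\theta S)+o(1)$. This proves (14).

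### 7.2 Upper bound

*The pilot.* Let $\delta=L\sqrt{d/N}$. Bernstein's inequality on a net gives
$$\Pr(\|\hat\rho_0-\rho\|>\delta)\le2\cdot9^{2d}e^{-cLd}=o(d/N).$$
The loss is at most 2, so we may condition on a pilot with $\|\hat\rho_0-\rho\|\le\delta$.

At most $2/\kappa$ pilot eigenvalues exceed $3\kappa/4$. Hence $\vartheta$ is at distance at least $\kappa^2/5$ from the pilot spectrum. Since $\delta=o(\kappa^2)$, the selected $k$ is admissible. Also $\|C\|\le2\kappa$.

Let $P$ and $\hat P$ be the leading rank $k$ spectral projections of $\rho$ and $\hat\rho_0$. By interlacing, the eigenvalues of $C$ dominate those of $\Lambda$. The $\ell^1$ distance between the two spectra is thus
$$\mathrm{Tr}\,C-t=\mathrm{Tr}\,\rho(P-\hat P)\le\mathrm{Tr}\,(\rho-\hat\rho_0)(P-\hat P)\lesssim\frac{k\delta^2}{\kappa^2}=o\Big(\sqrt{\frac n{Na_0}}\Big), \tag{15}$$
where we used the Davis–Kahan theorem.

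The marginal density of $x$ is $p_0(x)=x^*Ax+\mathrm{Tr}\,C$. Since $\delta=o(\kappa)$ and $k\delta=o(\tau)$, both $wp_*$ and $w(p_0+\tau)$ are $1+o(1)$, uniformly in $x$. Lemma 7.1(a) then gives
$$\mathbb E_\gamma w\sim a_0,\qquad b=\mathbb E_\gamma[w^2p_0]\sim a_0,\qquad\|C\|\,\mathbb E_\gamma w^2=o(b). \tag{16}$$

*Block A.* We have $\mathbb E\|\hat A-A\|_2^2\le\mathbb E_\rho|x|^4/N_1\lesssim k^2/N=o(d/N)$.

*Block B.* Integrating over $z$,
$$\mathbb E_\rho[w^2|x_i|^2|z|^2]\le(n+1)\,\mathbb E_\gamma[w^2|x_i|^2p_0]\le(1+o(1))\,na_i .$$
Hence $2\,\mathbb E\|\hat B-B\|_2^2$ is at most $1+o(1)$ times the first term of (13).

*Block C.* Lemma 7.2 applies with $\bar w=1/\tau$, since $n/(N\tau^2)\le L^{-6}$. Together with (15) and (16), it shows that in an eigenbasis of $C$,
$$\sqrt{Na_0/n}\;\hat C=S+W+E$$
with $E$ negligible. Fix $\epsilon>0$. After rescaling, Proposition 6.1 provides a nondecreasing $f$ such that, eventually,
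$$\mathbb E\|f(\hat C)-C\|_2^2\le\frac n{Na_0}\big(m+\epsilon(m+1)\big). \tag{17}$$
It remains to show that isotonic regression does almost as well as this unknown $f$. The argument follows [30].

Condition on the second batch. Let $\mathbf f$ be the vector of eigenvalues of $f(\hat C)$, and put $\mathbf c_i=u_i^*Cu_i$ and $\mathbf e_i=u_i^*(\hat C'-C)u_i$. For selfadjoint $H$, Gaussian integration gives
$$\mathbb E_\rho[w^2(z^*Hz-\mathrm{Tr}\,H)^2]\le3b\|H\|_2^2 .$$
So $\mathbf e$ is centred, with covariance at most $\sigma^2\mathbf 1$, where $\sigma^2=4\ell/(Na_0)$.

The variational inequality for the projection $\hat c$ gives
$$\|\tilde C-C\|_2^2-\|f(\hat C)-C\|_2^2=|\hat c-\mathbf c|^2-|\mathbf f-\mathbf c|^2\le2\,\mathbf e\cdot(\hat c-\mathbf f)-|\hat c-\mathbf f|^2 .$$
On each interval of indices where $\mathbf f$ is constant, $\hat c-\mathbf f$ is nonincreasing. That interval therefore contributes at most $\sup(\mathbf e\cdot\mathbf u)^2$, where the supremum is over nonincreasing unit vectors $\mathbf u$ on the interval.

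Let $\Sigma_j$ be the partial sums of $\mathbf e$ on the interval. Summation by parts gives
$$(\mathbf e\cdot\mathbf u_+)^2\le(1+\log n)\max_j\frac{\Sigma_j^2}j .$$
The negative part of $\mathbf u$ is treated in the same way from the other end. The Rademacher–Menshov inequality gives $\mathbb E\max_{j\le J}\Sigma_j^2\lesssim\sigma^2J\log^2(2J)$. Applying it on dyadic ranges, the expected contribution of one interval is $O(\sigma^2\log^4n)$.

There are $O(m+1)$ intervals on average, and $\ell\le\log d$. The total excess over (17) is therefore $o\big(n(m+1)/(Na_0)\big)$.

*Conclusion.* The final projection cannot increase the error, and $\epsilon$ was arbitrary. The conditional risk is thus at most $(1+o(1))V_k+o(d/N)$. Combining this with (14) proves Theorem 5.1. ∎

### 7.3 States with equal eigenvalues

For $\rho_r$, an admissible $k$ equals $r$ or $0$. The estimator is equivariant, so its risk is at least $R^*$. By sections 7.1 and 7.2, Corollary 5.2 follows once we show that $V_k\sim2r(d-r)/N$ in both cases.

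If $k=r$, then $S=0$. By symmetry $a_i=1-\tau a_0\to1$, which gives the claim.

If $k=0$, then $a_0\to1$ and $S=\theta P$, where $P$ is a rank $r$ projection and $\theta\to\infty$. By (7), $m\ge(1-o(1))\,2r(d-r)/d$. For the reverse inequality, estimate $S$ by $\theta\hat P$, where $\hat P$ is the leading rank $r$ projection of $S+W$. When $\|W\|\le3$, the Davis–Kahan theorem gives
$$\|\hat P-P\|_2^2\le\frac{2\|PW(\mathbf 1-P)\|_2^2}{(\theta-6)^2},$$
and $\mathbb E\|PW(\mathbf 1-P)\|_2^2=r(d-r)/d$. The bound $\theta\|\hat P-P\|_2\le2\|W\|_2$ always holds, so the event $\|W\|>3$ contributes $o(1)$. ∎

## 8 Conclusions

For mean square errors, the Gaussian approximation in tomography can be stated as a pair of inequalities which hold in every dimension and at every Poisson sample size. The Fisher information determines exactly when they hold. For the covariant measurement with $N\gg d\gg1$, they lead to a single fast estimator whose Frobenius risk matches that of every equivariant competitor, up to a factor $1+o(1)$ and an additive $o(d/N)$.

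Several questions remain. The order $\succeq$ is weaker than Le Cam's, and our results give no sharp constants for reconstruction in trace norm or Bures distance. Theorem 5.1 comes without a rate of convergence, and the tuning was chosen for the proof rather than for small systems. Finally, Theorem 3.1 applies to Pauli bases, but the analysis of the estimator relies on unitary symmetry and does not cover them.

## A Appendix

### A.1 Proof of Lemma 7.1

Let $P(s)=\prod_{i\le k}(1+s\lambda_i)^{-1}$, and put $J(u)=\int_0^\infty P(s)e^{-su}\,ds$. Writing $1/p=\int_0^\infty e^{-sp}\,ds$ shows that $a_0=J(t+\tau)$. The same formula gives $a_i$ if the $i$-th factor of $P$ is repeated, and the estimates below cover both choices of $P$.

By Cauchy–Schwarz, $a_i\ge1/(2+\tau)$ for $0\le i\le k$. Since $P(s)e^{-st}\le1/(1+s)$, we have $a_0\lesssim L$.

Let $t\le u\le2$ with $u>0$. Because $P$ decreases, splitting the integral at $s=1/u$ shows that for any $h\ge0$,
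$$\int P(s)h(su)\,ds\lesssim J(u)\Big(\sup h+\int h\Big). \tag{18}$$

For $u\le1/4$ and every $\beta\le1$, we claim that
$$\int P(s)\Delta_\beta(su)\,ds\lesssim\frac{J(u)}{\log(1/u)}. \tag{19}$$
Put $\phi(s)=sP(s)$. Then $\phi\le4/3$, $\phi(1)\ge e^{-2}$, and $\log\phi$ is concave in $\log s$. It follows that $\phi(s')\ge c\,\phi(s)$ whenever $1\le s'\le s$.

Integrating over $1\le s'\le u^{-1/2}$ gives $\phi(s)\lesssim J(u)/\log(1/u)$ for $s\ge u^{-1/2}$. With (5), this bounds that part of the integral in (19). The part $s\le u^{-1/2}$ is at most $e\sqrt u\,J(u)$. This proves the claim.

Equations (5), (18) and (19) have two consequences:
$$\frac{u|J'(u)|}{J(u)}\lesssim\frac1{\log(3/u)},\qquad\int P(s)\Delta_\beta(su)\,ds=o(J(u))\quad\text{if }\beta u\to0. \tag{20}$$
The first uses $h(y)=ye^{-y}\lesssim\Delta_1(y)$. For the second, note that at least one of $\beta$ and $u$ is at most $\sqrt{\beta u}$.

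*(a)* We have $\mathbb E_\gamma p_*^{-2}=|J'(t+\tau)|$. Apply the first bound in (20), separately for $t+\tau\ge\sqrt\kappa$ and $t+\tau<\sqrt\kappa$.

*(c)* Apply Lemma 4.2 to $C'/t$, with $\beta=\min(1,2\kappa/t)$. For $\|H\|_2=1$, the second bound in (20) gives
$$I_\sigma(0\oplus H)=\int P(s)\Gamma(st)\,ds\le(1+o(1))J(t).$$
Integrating the first bound in (20),
$$\log\frac{J(t)}{J(t+\tau)}\lesssim\frac{\log(1+\tau/t)}{\log(3/(t+\tau))}.$$
If $t\ge\sqrt\tau$, the numerator tends to zero. If $\tau/L^4\le t<\sqrt\tau$, the ratio is $O(\log L/L)$.

*(b)* The expectation is at most $\int P(s)\det(\mathbf 1+s\Lambda)^{-1}ds$, with the $i$-th factor of $P$ repeated. For $t\ge\tau/L^4$ we argue as in (c). Otherwise $u=t+\tau\le2\tau$ and $P(s)\le2/(\kappa s^2)$. Splitting at $s=u^{-1/2}$ then gives the bound $e^{\sqrt u}J(u)+2\sqrt u/\kappa=(1+o(1))a_i$. ∎

### A.2 Proof of Lemma 7.2

*1. Coupling with Gaussian vectors.* Write the eigenvectors of $\rho$ as $(e_J,\beta_Ju_J)$, with $\beta_J\ge0$ and $u_J\in\mathbb C^n$ a unit vector. An outcome can be generated together with a label $J$, with joint density $\lambda_J|\alpha+\beta_J\zeta|^2$, where $\alpha=e_J^*x$ and $\zeta=u_J^*z$.

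Given $(x,J)$, only the coordinate $\zeta$ of $z$ is non-Gaussian. Its density relative to $\gamma$ is at most $1+|\zeta|^2$. Its total variation distance from $\gamma$ is at most $2\beta_J(|\alpha|^2+\beta_J^2)^{-1/2}$. Replace $\zeta$ by a maximally coupled Gaussian variable $\zeta^0$. This produces a standard Gaussian vector $z^0$, independent of $x$.

For a unit vector $v$, let $D=|v^*u_J|\,1_{\zeta\ne\zeta^0}$. Using Cauchy–Schwarz and $C=\sum_J\lambda_J\beta_J^2u_Ju_J^*$,
$$\mathbb E[w^2D^2]\le2\big(b\,\|C\|\,\mathbb E_\gamma w^2\big)^{1/2}=o(b).$$
Let $X=w(|v^*z|^2-|v^*z^0|^2)$. Its mean is $v^*Cv\,\mathbb E_\gamma w$. Its modulus is at most $wD$ times a variable which is uniformly subexponential given $(x,J)$. Applying Cauchy–Schwarz again, uniformly in $v$ and $j\ge2$,
$$\mathbb E|X|^j\le c^j\,j!\,\bar w^{\,j-2}\,o(b).$$

By Bernstein's inequality on a net, the sum in the lemma differs from $\sum_jw(x_j)(z_j^0z_j^{0*}-\mathbf 1)$ by a matrix whose norm is $o(\sqrt{nN_1b})+O(n\bar w)$ in $L^p$, for $p\le n$. After normalisation this difference is negligible.

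*2. Deterministic weights.* Let $Z=\sum_j\omega_j(z_j^0z_j^{0*}-\mathbf 1)$, where $\omega_j\ge0$, $\sum_j\omega_j^2=1/n$, and $\bar\omega=\max_j\omega_j=o(1/n)$. Wick's formula gives
$$\mathbb E\,\mathrm{Tr}\,Z^q=\sum_\pi n^{\#(\pi^{-1}\varsigma)}\prod_{\text{cycles }\mathfrak c\text{ of }\pi}\ \sum_j\omega_j^{|\mathfrak c|}. \tag{21}$$
Here $\pi$ runs over the permutations of $q$ points without fixed points, $\varsigma$ is the long cycle, and $\#$ counts cycles.

Since $\#\pi+\#(\pi^{-1}\varsigma)\le q+1$, each term is at most $n(n\bar\omega)^{q-2\#\pi}$. For fixed $q$ only pairings contribute at order $n$, and they give the GUE moments. The mean spectral distribution of $Z$ therefore tends to the semicircle law.

To control the edges, put $M=\lceil1/(n\bar\omega^2)\rceil$. Then $M/n\to\infty$, and $\sum_j\omega_j^a\le M\bar\omega^a$ for $a\ge2$. So (21) is at most the corresponding moment of $\bar\omega(FF^*-M\mathbf 1)$, where $F$ is an $n\times M$ standard complex Gaussian matrix.

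The singular values of $F$ are distributed as those of a bidiagonal matrix $F'$ with independent nonnegative entries [31]. Their squares are Gamma$(M-i+1)$ on the diagonal and Gamma$(n-i)$ next to it. Take $q$ even and of order $\log^2n$. Concentration of the entries gives $\|F'-\sqrt M\,\mathbf 1\|\le(1+o(1))\sqrt n$ in $L^{2q}$. Hence
$$(\mathbb E\|Z\|^q)^{1/q}\le n^{1/q}\,\bar\omega\,(2+o(1))\sqrt{nM}=2+o(1).$$

As a function of the Gaussian vectors, each eigenvalue of $Z$ has squared gradient at most $4\|\sum_j\omega_j^2z_j^0z_j^{0*}\|$. By Bernstein's inequality on a net, this is $O(1/n)$ in $L^p$, where $p=\lceil\log n\rceil$. The Gaussian inequality $\|\phi-\mathbb E\phi\|_{L^p}\lesssim\sqrt p\,\|\nabla\phi\|_{L^p}$ then shows that $\max_i|\lambda_i(Z)-\mathbb E\lambda_i(Z)|\to0$ in $L^p$.

The ordered numbers $\mathbb E\lambda_i(Z)$ have modulus at most $2+o(1)$, and their empirical law tends to the semicircle law. They therefore approach its quantiles uniformly. The same statements hold for GUE. Since $Z$ is unitarily invariant, attaching an independent GUE spectrum to its eigenvectors gives a GUE matrix $W$ with $Z-W$ negligible.

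*3. Random weights.* Let $\Sigma=\sum_jw(x_j)^2$. By Bernstein's inequality, $\Sigma/(N_1b)\to1$ in $L^p$, and eventually $\Pr(\Sigma<N_1b/2)\le e^{-n}$.

When $\Sigma\ge N_1b/2$, apply step 2 conditionally, with $\omega_j=w(x_j)/\sqrt{n\Sigma}$. Otherwise take $W$ independent. The conditional $L^p$ norm of $\|Z\|$ is always $O(\sqrt n)$, so this event contributes $O(\sqrt n\,e^{-n/p})=o(1)$. Multiplying $Z$ by $\sqrt{\Sigma/(N_1b)}$ changes it by a negligible matrix. Together with step 1, this proves the lemma. ∎
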